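\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\e}{{\bf e}}
\newcommand{\n}{{\bf n}}
\DeclareMathOperator{\Div}{div}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\title{On symmetry of positive solutions to some equations with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

We study the Gidas--Ni--Nirenberg theorem for equations with variable exponent. For the $p(x)$-Laplacian with positive nonlinearities in dimension $n\ge2$, it holds only if $p$ is constant. For the operator generated by $(1+|\nabla u|^2)^{p(x)/2}$, it holds for positive nonlinearities and a class of non-constant exponents in every dimension. On an interval, its validity for this operator and all nonlinearities is equivalent to the P\'olya--Szeg\H{o} inequality.

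MSC classes: 35B06, 35J62, 35J92, 49K05

}

\section{Introduction}

Let $B$ be the unit ball in $\Real^n$. For a measurable function $u\ge0$ on $B$, its symmetrization $u^*$ is the radial nonincreasing function equimeasurable with $u$. Two classical facts connect symmetrization with the Dirichlet integral. The P\'olya--Szeg\H{o} inequality says that this integral does not grow when $u$ is replaced by $u^*$, which yields symmetric minimizers. The Gidas--Ni--Nirenberg theorem \cite{GNN} concerns all critical points: if $f$ is locally Lipschitz, then
$$
-\Delta u=f(u),\quad u>0\ \text{ in } B,\quad u|_{\partial B}=0\qquad\Longrightarrow\qquad u=u^*.
$$
For the $p$-Laplacian with constant $p>1$ this remains true if $f>0$ on $(0,\infty)$, see \cite{DS} and also \cite{Br}.

Bankevich and Nazarov \cite{BN} examined the first fact for the functionals
$$
\J(u)=\int|\nabla u|^{p(x)}\,dx,\qquad \I(u)=\int(1+|\nabla u|^2)^{\frac{p(x)}2}\,dx .
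$$
On an interval they found that $\J$ admits only constant exponents, and they described the larger class admitted by $\I$. For $n\ge2$ they showed that Steiner symmetrization can increase $\I$ as soon as $p$ depends on the variable being symmetrized.

We ask what happens to the second fact: \emph{for which exponents are all positive solutions of the Euler equation symmetric?} Thus we deal with the problem
\begin{equation}
\label{P}
\Lop u:=-\Div\Big(F_t(x,|\nabla u|)\frac{\nabla u}{|\nabla u|}\Big)=f(u),\quad u>0\ \text{ in }B,\qquad u|_{\partial B}=0,
\end{equation}
where
$$
F(x,t)=(1+t^2)^{\frac{p(x)}2}-1\quad\text{(case $\I$)},\qquad
F(x,t)=t^{p(x)}\ \text{ or }\ \frac{t^{p(x)}}{p(x)}\quad\text{(case $\J$)}.
$$
The last choice gives the usual $p(x)$-Laplacian. Throughout, $p\in C^2(\overline B)$, $\min p>1$, and $f$ is locally Lipschitz on $[0,\infty)$. A solution of (\ref{P}) means a weak solution in $C^1(\overline B)$. In case $\I$ it belongs to $C^2(B)$ by standard elliptic regularity.

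The closest earlier work is due to Montoro, Sciunzi and Squassina \cite{MSS}. For the $p(x)$-Laplacian with radial $p\ge2$ and positive $f$, they proved that semi-stable and non-degenerate solutions are radial. They also noted that the moving plane method is in general unavailable, since reflections change the operator. The same obstacle is pointed out in the recent paper \cite{Kh}, which describes radial symmetry with variable exponents as an open problem. The method of \cite{Br} rests on Steiner symmetrization, so it is blocked by the result of \cite{BN}. We know of no earlier theorem giving the symmetry of all solutions of (\ref{P}) for a general $f$ and a non-constant $p$.

Five more sections follow. In Section 2 we show that symmetry of all solutions forces the P\'olya--Szeg\H{o} inequality. We also prove that in case $\J$, $n\ge2$, \emph{every} non-constant exponent admits a nonradial solution with smooth positive $f$. In Section 3 we settle case $\I$ for $n=1$: the admissible exponents are exactly those found in \cite{BN}.

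Sections 4 and 5 contain the main result, Theorem \ref{main}. Despite the failure of Steiner symmetrization, in case $\I$ there are non-constant exponents in every dimension for which all solutions with positive $f$ are radial. For instance, let
\begin{equation}
\label{model}
p(x)=p_0(1+a|x|^2),\qquad p_0\ge n\ge2,\quad 0<|a|\le\eta,
\end{equation}
where $\eta$ is a small absolute constant. Then in case $\I$ symmetry holds for all positive $f$ if and only if $a>0$, while in case $\J$ it fails for both signs of $a$. For $n\ge2$ our necessary and sufficient conditions in case $\I$ do not meet, and we do not know whether Theorem \ref{main} extends to sign-changing $f$.

Section 6 (Appendix) supplies the version of the Hopf lemma that we use.

\section{Necessary conditions}

Set $\E(u)=\int_BF(x,|\nabla u|)\,dx$, and let $W=W^{1,p(\cdot)}_0(B)$ be the space of $u\in W^{1,1}_0(B)$ with $\E(u)<\infty$. The following lemma is proved in the Appendix.

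\begin{lm}
\label{hopf}
Let $f$ be bounded, and let $f\ge0$ on $[0,s_0]$ for some $s_0>0$. Suppose that $u\in W$ satisfies $\Lop u=f(u)$ weakly, $u\ge0$ and $u\not\equiv0$. Then $u\in C^1(\overline B)$, $u>0$ in $B$, and $\nabla u\ne0$ on $\partial B$.
\end{lm}

We produce solutions by penalizing the distribution function.

\begin{lm}
\label{penalty}
Let $v\in W$, $v\ge0$, $v\not\equiv0$. There are nonlinearities $f_j$ and corresponding solutions $u_j$ of (\ref{P}) that converge a.e. to some $u\in W$ with $\E(u)\le\E(v)$. Either of the following can be arranged:

{\bf 1}. $f_j\in C_0^\infty(0,\infty)$, and $u^*=v^*$;

{\bf 2}. $f_j$ are smooth and positive, and $u^*\ge v^*$.
\end{lm}

\begin{proof}
For statement {\bf 1}, take a sequence $G_i\in C_0^\infty(0,\infty)$ that is uniformly dense in this space, and extend these functions by zero to $\Real$. For statement {\bf 2}, let $G_i(s)$ run through the functions $\arctan(k(s-a))$, $k\in\mathbb N$, $a\in\mathbb Q$. By the direct method, the functional
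$$
\E(u)+j\sum_{i\le j}\Big(\int_BG_i(v)\,dx-\int_BG_i(u)\,dx\Big)_+^2
$$
has a minimizer $u_j\in W$. The minimum does not exceed $\E(v)$. Hence a subsequence of $u_j$ converges weakly in $W$ and a.e. to a function $u$ such that $\E(u)\le\E(v)$ and
\begin{equation}
\label{moments}
\int_BG_i(u)\,dx\ge\int_BG_i(v)\,dx\qquad\text{for all } i.
\end{equation}

We have $\Lop u_j=f_j(u_j)$, where $f_j$ is a combination of $G_1',\dots,G_j'$ with nonnegative coefficients. In both cases $f_j$ is bounded and is nonnegative on some half-line $(-\infty,s_0]$, $s_0>0$. Testing the equation with $\min(u_j,0)$ gives $u_j\ge0$.

In the first case (\ref{moments}) extends to $\pm G$ for all $G\in C_0^\infty(0,\infty)$, so $u^*=v^*$. In the second case we let $k\to\infty$ and get $|\{u\ge a\}|\ge|\{v>a\}|$ for rational $a$, so $u^*\ge v^*$. In particular, $u_j\not\equiv0$ for large $j$. Then $f_j\not\equiv0$, which in the second case means $f_j>0$. By Lemma \ref{hopf}, $u_j$ solves (\ref{P}).
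\end{proof}

\begin{thm}
\label{toPS}
Let $n\ge1$. Suppose that for every $f\in C_0^\infty(0,\infty)$ all solutions of (\ref{P}) satisfy $u=u^*$. Then $\E(v^*)\le\E(v)$ for all nonnegative $v\in W_0^{1,1}(B)$.
\end{thm}

\begin{proof}
We may assume $v\in W$, $v\not\equiv0$. In statement {\bf 1} of Lemma \ref{penalty} the functions $u_j$ are radial and nonincreasing. So is their limit, which therefore equals $v^*$.
\end{proof}

\begin{thm}
\label{rigid}
Let $n\ge2$. Suppose that for every smooth positive $f$ all solutions of (\ref{P}) are radial. Then in case $\J$ the exponent is constant. In case $\I$ it is radial and attains its minimum at the origin.
\end{thm}

By \cite{DS}, in case $\J$ this condition is also sufficient.

\begin{proof}
For a constant $c>0$, the minimizer of $\E(u)-c\int_Bu\,dx$ solves (\ref{P}) with $f\equiv c$, so it is radial. Integration of the equation along rays gives $F_t(x,|u'(r)|)=cr/n$ for $|x|=r$. Since $c$ is arbitrary, the inverse of $F_t(x,\cdot)$ depends only on $|x|$. Hence $p=p(r)$ is radial. Similarly, every radial solution with positive $f$ is decreasing.

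Suppose that $p(r_1)<p(0)$ for some $r_1\in(0,1)$. For a small $c>0$, let $r_0$ minimize $p(r)+cr$ on $[0,r_1]$. Then $r_0>0$. Put $P=p(r_0)$ and $t=e^L$, where $L$ is a large parameter. We have
\begin{equation}
\label{decay}
t^{P-p(r)}\le e^{-cL(r_0-r)},\qquad 0\le r\le r_0.
\end{equation}
In case $\J$ we must also exclude $p(r_1)>p(0)$. There we maximize $p(r)-cr$, put $t=e^{-L}$, and obtain (\ref{decay}) again. We show that (\ref{decay}) leads to a contradiction. All constants below are positive and independent of $L$.

Let $d=1/L$. Define $\theta$, $U$ and $H$ by
$$
r^{n-1}F_t(r,\theta(r))=t^{P-1},\qquad U(x)=\int\limits_{\max(|x|,d)}^1\theta(r)\,dr,\qquad H=U(0).
$$
By convexity, $r^{n-1}F(r,s)\ge r^{n-1}F(r,\theta)+t^{P-1}(s-\theta)$ for $s\ge0$. Therefore
\begin{equation}
\label{cap}
\E(u)\ge\E(U)\quad\text{for every radial } u\in W \text{ with } u\ge H \text{ in } \{|x|<d\}.
\end{equation}

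The relations $F(r,s)\asymp s^{p(r)}$ and $F_t(r,s)\asymp s^{p(r)-1}$ hold for all $s>0$ in case $\J$, and for $s\ge1$ in case $\I$. In the layer $|r-r_0|\le2d$ we have $t^{p(r)}\asymp t^P$, and so $\theta\asymp t$. For $r\le r_0$, (\ref{decay}) gives
$$
\theta(r)\le Ct\,r^{-C}e^{-c_1L(r_0-r)}
$$
with some $c_1\le1$. (In case $\I$ this is trivial where $\theta\le1$, because $t=e^L$.) Consequently,
$$
D:=\int_d^{r_0+2d}\theta(r)\,dr\le Ctd.
$$

Let $U_1$ be defined like $U$, with $\theta$ replaced by zero in the layer. Then $U_1=H-D$ in the layer. Fix $x_0$ with $|x_0|=r_0$ and set
$$
v(x)=U_1(x)+D\min\big(1,(2-|x-x_0|/d)_+\big).
$$
The second term is supported in the layer, and its gradient is at most $Ct$. Since $n\ge2$, for large $L$ we obtain
$$
\E(v)\le\E(U)-c_2t^Pd+Ct^Pd^n<\E(U).
$$
Moreover, $v=H$ on a ball of radius $d$. Statement {\bf 2} of Lemma \ref{penalty} now gives a radial nonincreasing $u\ge v^*$ with $\E(u)<\E(U)$. This contradicts (\ref{cap}).
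\end{proof}

\section{Proof of equality $u=u^*$ for $n=1$}

In Sections 3--5 we consider only case $\I$. We need the following result.

\begin{prop}
\label{BNprop}
{\rm \cite[Theorems 2 and 3]{BN}.}
Let $p\ge1$ be continuous on $[-1,1]$. The inequality $\I(v^*)\le\I(v)$ is valid for all nonnegative $v\in W_0^{1,1}(-1,1)$ if and only if $p$ is even and $K(s,x)=s(1+s^{-2})^{p(x)/2}$ is convex on $(0,\infty)\times[-1,1]$. In this case $p$ is convex.
\end{prop}

\begin{thm}
\label{oneD}
Let $n=1$. The following are equivalent:

{\bf 1}. for every locally Lipschitz $f$, all solutions of (\ref{P}) satisfy $u=u^*$;

{\bf 2}. $\I(v^*)\le\I(v)$ for all nonnegative $v\in W_0^{1,1}(-1,1)$;

{\bf 3}. $p$ is even and $K$ is convex.
\end{thm}

Convexity of the energy with respect to the inverse function, on which the proof rests, is used in \cite{BN} and, for odd solutions of weighted semilinear equations, in \cite{CLSV}.

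\begin{proof}
In view of Theorem \ref{toPS} and Proposition \ref{BNprop}, it remains to derive {\bf 1} from {\bf 3}. Since $p$ is even and convex, it is nondecreasing in $|x|$. We extend $F$ evenly in $t$ and put
$$
\lambda(x,t)=tF_t-F=\int_0^t\xi F_{tt}(x,\xi)\,d\xi,\qquad F_{tt}=p(1+t^2)^{\frac p2-2}\big(1+(p-1)t^2\big).
$$
Thus $\lambda$ is strictly increasing in $|t|$ and nondecreasing in $|x|$. The equation gives
\begin{equation}
\label{energy}
\frac d{dx}\Big(\lambda(x,u')+\int_0^uf\Big)=-F_x(x,u'),
\end{equation}
and the right-hand side is nonpositive for $x\ge0$.

Let $x_0\in(-1,1)$ be a critical point of $u$, and let $m=u(x_0)$. We claim that $f(m)>0$, that is, $u''(x_0)<0$. By reflection we may assume $x_0\ge0$. If $f(m)=0$, uniqueness for the Cauchy problem gives $u\equiv m$, which is impossible. Let $f(m)<0$, and let $\bar x\in[x_0,1)$ be the last point where $u=m$. By (\ref{energy}), $u'(\bar x)=0$. Then $u''(\bar x)>0$, although $u<m$ to the right of $\bar x$. The claim follows, and so $u$ has exactly one interior critical point.

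For $0\le y\le M=\max u$, denote by $x_1(y)$ and $-x_2(y)$ the right and the left solution of $u(x)=y$. For $0<y<M$ put $s_i=-x_i'>0$ and $\lambda_i=\lambda(x_i,1/s_i)$. Since $K(s,x)=sF(x,1/s)+s$, relation (\ref{energy}) applied to $u(x)$ and $u(-x)$ yields
$$
\lambda_i=1-K_s(s_i,x_i),\qquad \lambda_i'=K_x(s_i,x_i)-f(y).
$$
Hence the function $\Theta=(\lambda_1-\lambda_2)(x_1-x_2)$ satisfies
$$
\Theta'=\big(\nabla K(s_1,x_1)-\nabla K(s_2,x_2)\big)\cdot(s_1-s_2,\,x_1-x_2)\ge0.
$$
It tends to zero at both ends of $(0,M)$, because $x_1(0)=x_2(0)=1$ and $\lambda_i\to0$ as $y\to M$. So $\Theta\equiv0$.

Wherever $x_1>x_2$, we now have $\lambda_1=\lambda_2$. We also have $x_1>|x_2|$ there, since $x_1+x_2>0$. The monotonicity of $\lambda$ gives $s_1\ge s_2$, that is, $(x_1-x_2)'\le0$. As $x_1-x_2$ vanishes at $y=0$, it is nowhere positive. Exchanging the indices, we get $x_1\equiv x_2$.
\end{proof}

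\section{Multidimensional case}

Now let $n\ge2$ and $p=p(r)$, $r=|x|$. We compare the solution with its reflection at just one extremal pair of points. At these points the ellipticity constants differ, and we compensate for this by moving the two points with different speeds. This device comes from the doubling of variables of Ishii and Lions \cite{IL}; see also the survey \cite{An}. To reach all dimensions we first transplant the problem to a sphere. For semilinear equations, reflections on a sphere were used in \cite{KP,SW}.

Fix $k\in[0,1)$ and set
$$
\sigma=2\sqrt k,\qquad h=1+k|x|^2,\qquad X=\frac{(x,\sqrt k\,|x|^2)}h\in\Real^{n+1},\qquad z=\frac{|X|^2}2=\frac{|x|^2}{2h}.
$$
The point $X$ lies on the surface $\Sigma=\{X_{n+1}=\sigma|X|^2/2\}$. This is a sphere through the origin, or a hyperplane if $k=0$. Its unit normal is $\n(X)=\e_{n+1}-\sigma X$, its geodesics satisfy $X''=\sigma|X'|^2\n$, and its metric is $h^{-2}dx^2$. The variable $z$ increases with $|x|$ and ranges over $[0,z_*]$, $z_*=\frac1{2(1+k)}$. We regard $p$ and $h$ as functions of $z$.

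For $\tau\ge0$ introduce the following functions of $(z,\tau)$:
\begin{gather*}
w=\frac{\tau^2}{h^2},\qquad A=\frac p{h^2}(1+w)^{\frac p2-1},\qquad \varkappa=1+(p-2)\frac w{1+w},\\
\alpha=\varkappa^{-\frac12},\qquad b=\alpha^2\,\partial_z\ln(h^nA),\qquad E=A\varkappa .
\end{gather*}
A dot denotes the derivative in $z$ for fixed $\tau$.

On $\Sigma$ the equation reads $-h^{-n}\Div_\Sigma(h^nA\nabla_\Sigma u)=f(u)$, with $\tau=|\nabla_\Sigma u|$. Let $\nu,\xi_1,\dots,\xi_{n-1}$ be an orthonormal tangent frame such that $\nabla_\Sigma u=-\tau\nu$. Since $\tau A_\tau=(\varkappa-1)A$, the equation becomes
\begin{equation}
\label{nondiv}
-D^2u(\nu,\nu)-\alpha^2\sum_{i=1}^{n-1}D^2u(\xi_i,\xi_i)+\tau b\,X\cdot\nu=\frac{f(u)}E,
\end{equation}
where $D^2$ is the Hessian on $\Sigma$. If $\tau=0$, then $\alpha=1$ and (\ref{nondiv}) holds in any frame.

Given $0\le z_2<z_1\le z_*$, put $\delta=z_1-z_2$ and $\gamma=1-2k(z_1+z_2)>0$. Subscripts $1$ and $2$ mark values at $(z_1,\tau)$ and $(z_2,\tau)$. For positive numbers $R$ and $\psi$ such that
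\begin{equation}
\label{range}
R^2+\psi^2\le z_1+z_2,\qquad 2R\ge\gamma\big(\sqrt{2z_1}-\sqrt{2z_2}\big),
\end{equation}
we define
$$
Q=(n-1)\Big(\gamma(\alpha_1^2-\alpha_2^2)-\frac{\psi^2}\delta(\alpha_1-\alpha_2)^2\Big)
+b_1\Big(R^2+\frac{\gamma\delta}2\Big)-b_2\Big(R^2-\frac{\gamma\delta}2\Big).
$$

\begin{thm}
\label{criterion}
Let $p'(r)>0$ for $0<r\le1$. Suppose that for some $k\in[0,1)$ and $c_0>0$, and for all $\tau\ge0$,

{\rm(a)} $\dot E>0$ for $0<z\le z_*$;

{\rm(b)} $Q\ge c_0(p_1-p_2)$ whenever (\ref{range}) holds.

\noindent If $f>0$ on $(0,\infty)$, then every solution of (\ref{P}) is radial and strictly decreasing.
\end{thm}

\begin{proof}
It suffices to show that $|X|>|Y|$ implies $u(X)\le u(Y)$. Indeed, $u$ is then radial by continuity, and integration of the equation gives $u'(r)<0$ for $r>0$.

{\it Step 1. The extremal pair.} Consider the signed distance from the origin to the hyperplane bisecting $[X,Y]$:
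$$
\Psi(X,Y)=\frac{|X|^2-|Y|^2}{2|X-Y|}.
$$
If our assertion fails, there is $\psi_0>0$ such that for all small $\eps>0$
$$
\psi:=\max\{\Psi(X,Y):\ u(X)-u(Y)\ge\eps\}\ge\psi_0 .
$$
Here $X$ and $Y$ run over the image of $\overline B$. The set in question is compact and avoids the diagonal. Let $(X,Y)$ be a maximizing pair. Both points are interior, since $u(X)>0$ and $|Y|<|X|$.

Put $z_1=|X|^2/2$, $z_2=|Y|^2/2$, $\bar z=(z_1+z_2)/2$, $\rho=|X-Y|$ and $\e=(X-Y)/\rho$. Then $\gamma=1-\sigma^2\bar z$, and
\begin{gather*}
\delta=\psi\rho,\qquad X\cdot\e=\psi+\frac\rho2,\qquad \e_{n+1}\cdot\e=\sigma\psi,\\
\n(X)\cdot\e=-\frac{\sigma\rho}2,\qquad \n(X)\cdot(X-\psi\e)=-\sigma\bar z .
\end{gather*}
It follows that the linear reflection $S$ in $\e^\perp$ maps $X-\psi\e$ to $Y-\psi\e$, and $\n(X)$ to $\n(Y)$.

Let $T=X-\psi\e+\sigma\bar z\,\n(X)$ be the tangential part of $X-\psi\e$ at $X$, and let $R=|T|$. We have
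\begin{equation}
\label{T}
T\cdot\e=\frac{\gamma\rho}2>0,\qquad X\cdot T=R^2+\frac{\gamma\delta}2,\qquad Y\cdot ST=R^2-\frac{\gamma\delta}2 .
\end{equation}
Since $R^2\le|X-\psi\e|^2=2\bar z-\psi^2$ and $2R\ge\gamma\rho\ge\gamma(|X|-|Y|)$, conditions (\ref{range}) are satisfied.

{\it Step 2. The second variation.} On $\Sigma\times\Sigma$ consider
$$
Z(X',Y')=\tfrac12\big(|X'|^2-|Y'|^2\big)-\psi|X'-Y'| .
$$
At $(X,Y)$ this function vanishes and has gradient $(T,-ST)\ne0$. By the choice of $\psi$, we have $u(X')-u(Y')<\eps$ wherever $Z>0$. Hence $u(X)-u(Y)=\eps$, and $(X,Y)$ is a local maximum of $u(X')-u(Y')$ on $\{Z\ge0\}$.

So there is $\mu\ge0$ such that $u(X')-u(Y')+\mu Z$ is stationary at $(X,Y)$, and its Hessian is nonpositive on vectors orthogonal to $(T,-ST)$. In particular,
$$
\nabla_\Sigma u(X)=-\mu T,\qquad \nabla_\Sigma u(Y)=-\mu ST,
$$
and $\tau=\mu R$ at both points.

Let $\xi$ be a unit tangent vector at $X$. Differentiating along geodesics, we find that the Hessian of $Z$ on the vector $(a_1\xi,a_2S\xi)$ equals
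$$
\gamma(a_1^2-a_2^2)-\frac\psi\rho(a_1-a_2)^2\big(1-(\xi\cdot\e)^2\big)\ \ge\ \gamma(a_1^2-a_2^2)-\frac{\psi^2}\delta(a_1-a_2)^2 .
$$
Complete $\nu=T/R$ to an orthonormal frame $\nu,\xi_i$ at $X$, and use the frame $S\nu,S\xi_i$ at $Y$. The vectors $(\nu,S\nu)$ and $(\alpha_1\xi_i,\alpha_2S\xi_i)$ are orthogonal to $(T,-ST)$. We add the second order conditions for these $n$ vectors and use (\ref{nondiv}) at both points. By (\ref{T}), the result is $\mu Q\le f(u(X))/E_1-f(u(Y))/E_2$, that is,
\begin{equation}
\label{key}
\mu Q+f(u(X))\Big(\frac1{E_2}-\frac1{E_1}\Big)\le\frac{f(u(X))-f(u(Y))}{E_2}\le C\eps .
\end{equation}
Here and below the constants do not depend on $\eps$; note that $\tau$ stays bounded.

{\it Step 3. The limit $\eps\to0$.} Since $|X|\ge X\cdot\e>\psi_0$, the upper half of the interval $[z_2,z_1]$ lies in $\{z\ge\psi_0^2/4\}$. There $\dot p$ and $\dot E$ are bounded away from zero. Thus $E_1-E_2\ge c\delta$ and, by (b), $Q\ge c\delta$. Also $\mu\ge\tau$, because $R\le1$. So (\ref{key}) gives
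$$
\big(\tau+f(u(X))\big)\,\delta\le C\eps .
$$
By Lemma \ref{hopf}, applied with $f$ truncated above $\max u$, the function $|\nabla u|+f(u)$ has a positive minimum on $\overline B$. Hence $\rho=\delta/\psi\le C\eps$. On the other hand, $u\in C^1(\overline B)$ and (\ref{T}) imply
$$
\eps=u(X)-u(Y)=-\mu\rho\,T\cdot\e+o(\rho)\le o(\eps),
$$
a contradiction.
\end{proof}

\section{Explicit sufficient conditions}

We now exhibit exponents that satisfy (a) and (b).

\begin{thm}
\label{main}
There is an absolute constant $\eta\in(0,\frac12)$ with the following property. Let $p$ be radial, and let one of these conditions hold.

{\bf 1}. $n\in\{2,3\}$, $p(0)\ge2(n-1)$, the derivative $p'$ is convex on $[0,1]$, and $0<p'(r)\le c_n(p(0)-1)$ for $0<r\le1$, where $c_2=\frac14$, $c_3=\frac1{25}$.

{\bf 2}. $n\ge2$, $p(0)\ge n$, and $p(x)=\exp\phi(|x|^2)$, where $\phi\in C^2[0,1]$, $0<\phi'\le\eta$ and $|\phi''|\le\eta\phi'$.

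\noindent Then for any locally Lipschitz $f$ that is positive on $(0,\infty)$, every solution of
$$
-\Div\big(p(x)(1+|\nabla u|^2)^{\frac{p(x)}2-1}\nabla u\big)=f(u),\quad u>0\ \text{ in }B,\qquad u|_{\partial B}=0
$$
is radial and strictly decreasing.
\end{thm}

\begin{proof}
{\bf 1}. Take $k=0$. Then $h=\gamma=1$, $z=r^2/2$ and $w=\tau^2$. Put
$$
q=p-1,\qquad \ell=\frac1p+\frac12\ln(1+w),\qquad m=\frac w{1+qw}.
$$
We have $E=p(1+w)^{\frac p2-2}(1+qw)$, so (a) holds. Further, $\alpha^2=\frac{1+w}{1+qw}$ and $b=\dot p\,\chi$, where $\chi=\alpha^2\ell$.

The functions $\alpha$, $\alpha^2$ and $\chi$ are decreasing and convex in $p$. Write $d=p_1-p_2$, and evaluate quantities without a subscript at $p_2$. Then
\begin{equation}
\label{three}
\alpha_2^2-\alpha_1^2\le\alpha^2md,\qquad (\alpha_1-\alpha_2)^2\le\frac{\alpha^2m^2d^2}4,\qquad \chi_2-\chi_1\le\alpha^2(\ell m+p^{-2})d .
\end{equation}

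Since $p'$ is convex and $p'(0)=0$, the function $\dot p=p'(r)/r$ is nondecreasing, and $d\le\dot p_1\delta$. Let $V_1=\dot p_1(R^2+\frac\delta2)$ and $V_2=\dot p_2(R^2-\frac\delta2)$. The difference $V_1-V_2$ is nondecreasing in $R$, and $R\ge(r_1-r_2)/2$ by (\ref{range}). Using the convexity of $p'$ again, we get
$$
V_1-V_2\ge\frac{r_1-r_2}2\big(p'(r_1)+p'(r_2)\big)\ge d .
$$
The terms of $Q$ containing $b$ equal $\chi_2(V_1-V_2)-(\chi_2-\chi_1)V_1$. So (\ref{three}) yields
$$
\frac Q{\alpha^2d}\ge\ell-(n-1)m-\dot p_1\Big(\frac{n-1}4m^2\psi^2+(\ell m+p^{-2})\big(R^2+\tfrac\delta2\big)\Big).
$$
Here $\frac{n-1}4m^2\le\ell m$, because $m\le\ln(1+w)\le2\ell$. Moreover, $\psi^2+R^2+\frac\delta2\le r_1^2$ and $\dot p_1r_1^2\le c_nq$. With $\theta=qm\in[0,1)$ and $j=q/p<1$ we obtain
$$
\frac{qQ}{\alpha^2d}\ge N:=q\ell(1-c_n\theta)-(n-1)\theta-c_nj^2 .
$$
Since $\alpha^2\ge1/q$, condition (b) follows once $N$ is bounded away from zero.

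Let $n=2$. Then $q\ge1$, and Bernoulli's inequality gives $q\ell\ge j-\frac12\ln(1-\theta)$. The resulting bound for $N$ increases in $j\in[\frac12,1)$. By convexity, $1-\ln(1-\theta)\ge3-e+e\theta$. Hence
$$
N\ge\tfrac12(3-e+e\theta)\big(1-\tfrac\theta4\big)-\theta-\tfrac1{16}\ge\tfrac1{16},
$$
because the middle expression is concave in $\theta$ and is at least $\frac1{16}$ at $\theta=0$ and $\theta=1$.

Let $n=3$. Then $q\ge3$, and with $y=qw$ we have
$$
q\ell-2\theta\ge\frac34+\frac32\ln\Big(1+\frac y3\Big)-\frac{2y}{1+y}.
$$
The right-hand side is minimal at the positive root of $3y^2+2y-9$, where it equals $0.157\ldots$ Thus $q\ell\ge2\theta+0.15$, and $N\ge0.15-3.15\,c_3>0$.

\medskip
{\bf 2}. Write $\eta=\eps^2$. All constants in the symbols $O(\cdot)$ below are absolute, and $\eps$ is small. Take $k=\frac12(1-\eps)\phi'(0)$. Since $d|x|^2/dz=2h^2$, we have
$$
\omega:=\frac{\dot p}p=2h^2\phi',\qquad \frac{2\dot h}h=\vartheta\omega,\quad\text{where}\quad\vartheta=\frac{2k}{h\phi'} .
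$$
The assumptions on $\phi$ show that $k$, $\omega$, $\dot\omega/\omega$ and $\dot\vartheta$ are $O(\eps^2)$, and that $\frac\eps2\le1-\vartheta\le2\eps$.

Put $v=\frac w{1+w}$ and $\Lambda=\ln(1+w)=-\ln(1-v)$. Then
$$
\dot\Lambda=-\vartheta\omega v,\qquad \dot v=-\vartheta\omega v(1-v),\qquad \Lambda-v\ge\frac{v^2}2 .
$$
Differentiation gives $\dot\varkappa=\omega m\varkappa$, $\partial_z\ln A=\omega\,(G-\frac{n\vartheta}2)$ and $b=\alpha^2\omega G$, where now
\begin{align*}
m&=v+\frac v\varkappa+(1-\vartheta)(1-v)\Big(1-\frac1\varkappa\Big)\in[0,3],\\
G&=1+\frac{n-2}2\,\vartheta+\frac p2(\Lambda-v)+v+(1-\vartheta)\Big(\frac p2-1\Big)v .
\end{align*}
Since $m\ge0$ and $G-\frac{n\vartheta}2\ge1-\vartheta>0$, condition (a) holds.

The last two terms of $G$ can be rewritten as $\vartheta v+(1-\vartheta)\frac p2v$. After that, $G$ is a sum of nonnegative terms $g$, each satisfying $\dot g=O(\eps)g$. Therefore
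\begin{equation}
\label{slow}
\dot b=O(\eps)\,b .
\end{equation}

Next we compare $G$ with $(n-1)m$. Since $p\ge n$,
$$
\frac{(n-1)v}\varkappa\le y:=\frac{(n-1)v}{1+(n-2)v}\le1,
$$
and
$$
G-(n-1)m\ge\frac{n-2}2(1+\Lambda-3v)+(1+\Lambda-v-y)-3n\eps .
$$
We have $1+\Lambda-3v\ge\ln3-1>0.09$, the minimum being attained at $v=\frac23$. The second bracket is always nonnegative. For $n=2$ it exceeds $0.09$, because then $y=v$. In all dimensions we get
$$
G-(n-1)m\ge(0.015-3\eps)\,n\ge\frac n{100}\ge\frac{(n-1)m}{300}.
$$
Since $\partial_z\alpha^2=-\alpha^2\omega m$, this implies
\begin{equation}
\label{margin}
(n-1)\,|\partial_z\alpha^2|\le\frac{300}{301}\,b,\qquad (n-1)\,\dot\alpha^2\le\frac{\omega m}4\,b=O(\eps^2)\,b .
\end{equation}

By (\ref{slow}), $b=(1+O(\eps))\,b(0,\tau)$ and $b_1-b_2=O(\eps)\,\delta\,b(0,\tau)$. Also $\gamma=1+O(\eps^2)$ and $R,\psi\le1$. Integrating (\ref{margin}) over $[z_2,z_1]$, we arrive at
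$$
Q\ge\Big(\frac1{301}-O(\eps)\Big)\,\delta\,b(0,\tau).
$$
Finally, $b(0,\tau)\ge\omega(0)/(p(0)-1)$ and $p_1-p_2\le\delta\max\dot p$. So (b) holds if the absolute constant $\eps$ is small enough, and Theorem \ref{criterion} applies.
\end{proof}

The exponent (\ref{model}) satisfies condition {\bf 2} for $0<a\le\eta$. Together with Theorem \ref{rigid}, this proves the statement about (\ref{model}) made in the Introduction. In particular, closeness of $p$ to a constant does not by itself give symmetry: every negative $a$, however small, admits a nonradial solution.

\section{Appendix}

We use the following special case of the known results on boundedness and on regularity up to the boundary.

\begin{prop}
\label{reg}
{\rm \cite{FZ,Fan}.}
If $u\in W$ and $\Lop u\in L^\infty(B)$, then $u$ is bounded and $\nabla u$ is H\"older continuous in $\overline B$.
\end{prop}

\begin{proof}[Proof of Lemma \ref{hopf}]
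By Proposition \ref{reg}, $u\in C^1(\overline B)$. Suppose that $u>0$ in a ball $\{|x-x_0|<\varrho\}\subset B$ and that $u$ vanishes at a point $\bar x$ of its boundary. We show that $\nabla u(\bar x)\ne0$. This excludes interior zeros of $u$, and then gives the assertion on $\partial B$.

Let $s=|x-x_0|$ and $d<\varrho/2$. In the layer $\varrho-d<s<\varrho$ consider
$$
\zeta=\frac1a\big(e^{-a(s-\varrho+d)}-e^{-ad}\big),\qquad\text{so that}\quad 0\le\zeta\le\frac1a,\quad e^{-ad}\le|\nabla\zeta|\le1 .
$$
For $0<t\le1$ we have $tF_{tt}\ge cF_t$ and $|\nabla_xF_t|\le C(1+|\ln t|)F_t$. Therefore
$$
-\Lop\zeta\ge F_t(x,|\nabla\zeta|)\Big(ca-\frac{2(n-1)}\varrho-C(1+ad)\Big).
$$
Fix $d<c/(2C)$. Then take $a$ so large that $\Lop\zeta\le0$, $1/a\le s_0$, and $1/a\le u$ on the sphere $s=\varrho-d$. Now $\zeta\le u$ on the boundary of the layer, and $f(u)\ge0$ wherever $u<\zeta$. Testing with $(\zeta-u)_+$ and using the strict convexity of $F(x,|\cdot|)$, we obtain $\zeta\le u$ in the layer. Hence $|\nabla u(\bar x)|\ge e^{-ad}>0$.
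\end{proof}

\end{document}
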